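# Consistency Checking for Matrix Partitions: Which Hidden Partitions Can Be Learned?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ganian, Khazaliya and Simonov showed that two similar partition problems behave very differently in consistency checking, the search task behind proper PAC learning. Given graphs marked as positive or negative, one can efficiently find a partition into a clique and an independent set that fits exactly the positive ones. For a partition into two independent sets, the task is NP-hard. Both are matrix partition problems, and we ask what separates them.

We answer this for every matrix, and for samples over every finite relational signature. There are three kinds of matrices: those with a polynomial-time algorithm, those that are NP-hard but become tractable if the output may use a constant number of extra parts, and those that remain NP-hard with any constant number of extra parts. More generally, we prove a decidable dichotomy for every pair consisting of a target matrix and a larger hypothesis matrix. The main tool is a structure theorem: outside the third case, the partitions fitting any nonempty set of samples form a disjoint union of polynomially many Cartesian products.

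## 1 Introduction

In a consistency checking problem, one receives positive and negative instances of a search problem and looks for one object that solves exactly the positive ones. Such problems govern efficient proper PAC learning [17, 20], and Brand, Ganian and Simonov [9] carried this connection over to parameterized complexity.

Ganian, Khazaliya and Simonov [12] studied consistency checking for several classical graph problems. Their first two results are that 2-Coloring is NP-hard in this setting, whereas Split Graph is polynomial-time solvable because a graph has few splits. Which other partition problems are tractable? Is a small number of solutions the only reason? And can hardness be avoided by letting the learner use more parts? We settle these questions for all matrix partitions.

**A Short Tour of Matrix Partitions.** Let $M$ be a symmetric $k\times k$ matrix over $\{0,1,*\}$. An *$M$-partition* [11] of a graph assigns one of $k$ colors to each vertex. Distinct vertices of colors $a$ and $b$ must be adjacent if $M_{ab}=1$ and non-adjacent if $M_{ab}=0$, while $*$ imposes no condition. Consider

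$$
M_{\rm split}=\begin{pmatrix}1&*\\ *&0\end{pmatrix},\qquad
M_{\rm comp}=\begin{pmatrix}1&*&1\\ *&0&0\\ 1&0&*\end{pmatrix},\qquad
M_{\rm col}=\begin{pmatrix}0&*\\ *&0\end{pmatrix}.
$$

The outer two describe Split Graph and 2-Coloring. The middle one describes Tyshkevich's composition [19]: a clique, an independent set, and a remainder that is complete to the former and anticomplete to the latter.

A fixed coloring accepts the graphs that satisfy a conjunction of edge literals. It can therefore always be learned by Valiant's algorithm [20] if arbitrary conjunctions are allowed as hypotheses. The question here is whether the learner can return a partition.

**The Complexity of Learning a Partition.** We allow the output to be an $M'$-partition, where $M'$ is a fixed matrix extending $M$. Proper learning is the case $M'=M$. Our main result (Theorem 5) is that there are exactly two obstacles to a polynomial-time algorithm.

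- A *switch* is a small configuration in $M$. For graphs it involves at most four colors. It causes NP-hardness for every $M'$.
- A *missing meet* occurs when many vertices can independently choose among several colors, but $M'$ cannot impose the requirements of all these colors at once. Adding colors to $M'$ removes this obstacle.

This yields a trichotomy (Corollary 15), and the three matrices above fall into its three cases. Table 1 gives further examples. Some tractable problems have $2^n$ solutions, so scarcity of solutions does not explain the boundary. All results also hold for digraphs, edge-colored graphs and hypergraphs of bounded rank.

| Hidden partition | Same matrix | With $O(1)$ extra parts |
|---|---|---|
| Split | P [12] | P |
| Polar, with fixed numbers of parts | P | P |
| Any matrix without $*$ | P | P |
| A set of isolated vertices, and the rest | P | P |
| Tyshkevich composition | NP-hard | P (five parts in total) |
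| 2-Coloring | NP-hard [12] | NP-hard |
| An independent set, and the rest | NP-hard | NP-hard |
| Two sides with no edge between them | NP-hard | NP-hard |

*Table 1. Examples of the classification, verified in Section 5. Parts may have any size.*

**Related Work.** To our knowledge, no dichotomy has been published for deciding whether one graph has an $M$-partition. For the list version, Feder and Hell [10] proved that each problem is NP-complete or solvable in quasi-polynomial time. Dichotomies are known for counting list partitions, by Göbel et al. [13], and for sandwich problems, by Barsukov and Guzmán-Pro [4]. Barsukov and Kanté [5] studied matrix partitions of relational structures. None of these problems has negative samples. Our notion of purity generalizes that of Göbel et al., and their reduction to pure lists on a single graph is the closest precursor of our structure theorem.

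Hardness of learning that survives an enlargement of the hypothesis class is known for DNF formulas [1, 15, 17]. Returning an intersection of concepts is the classical closure algorithm [14]. Our reduction uses long codes [7], in the manner familiar from promise constraint satisfaction [6]. The structure theorem uses Pajor's way of counting shattered sets [16] and an argument of Alon, Ben-David, Cesa-Bianchi and Haussler [2].

## 2 Preliminaries

We write $[k]=\{1,\dots,k\}$, and $n$ denotes the number of vertices. Maps are applied to tuples coordinatewise.

### 2.1 Samples and Templates

Fix $r\ge1$ and finite nonempty label sets $\Sigma_1,\dots,\Sigma_r$, where the symmetric group $S_j$ acts on $\Sigma_j$. A *cell* of a vertex set $V$ is a tuple of $j\in[r]$ distinct vertices. A *sample* $G$ on $V$ gives each cell $e$ of length $j$ a label $G(e)\in\Sigma_j$, with $G(\pi e)=\pi G(e)$ for all $\pi\in S_j$. Thus, for each set of at most $r$ vertices, the label of one ordering can be chosen freely and determines the others. When we relabel a cell, its reorderings change accordingly.

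Graphs are the case $r=2$, $|\Sigma_1|=1$, $\Sigma_2=\{0,1\}$, with trivial actions. For a finite relational signature, the label of $e$ records the atomic facts that involve exactly the vertices of $e$.

A *template* $M$ with colors $[k]$ assigns a nonempty set $M(\bar a)\subseteq\Sigma_j$ to each $\bar a\in[k]^j$, $j\in[r]$, with $M(\pi\bar a)=\pi M(\bar a)$. For graphs this is a matrix as above, with $*=\{0,1\}$. An *$M$-coloring* is any map $c\colon V\to[k]$, and we put $M_c(e)=M(c(e))$. It *accepts* $G$ if $G(e)\in M_c(e)$ for every cell $e$, and *rejects* $G$ otherwise.

A template $M'$ with colors $[k']$, $k'\ge k$, *extends* $M$ if the two agree on tuples over $[k]$. Templates are fixed, so constants may depend on them.

### 2.2 Consistency Checking and PAC Learning

A coloring is *consistent* if it accepts all positive samples and rejects all negative ones. For $M'$ extending $M$, we study the following problem.

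> **ConsCheck$(M,M')$**
>
> **Input:** A set $V$ and sets $\mathcal P,\mathcal N$ of positive and negative samples on $V$.
>
> **Output:** A consistent $M'$-coloring, or the correct statement that no consistent $M$-coloring exists.

We abbreviate ConsCheck$(M,M)$ to ConsCheck$(M)$. In the corresponding learning problem, random samples are classified by a hidden $M$-coloring and the learner outputs an $M'$-coloring.

**Fact 1** ([8, 17]). *If ConsCheck$(M,M')$ is polynomial-time solvable, then this learning problem is efficiently PAC-learnable from $O((n+\log(1/\delta))/\varepsilon)$ samples. If it is NP-hard to distinguish inputs with a consistent $M$-coloring from inputs with no consistent $M'$-coloring, then it is not efficiently PAC-learnable unless $\mathsf{NP}=\mathsf{RP}$.*

### 2.3 Boxes, Switches and Meets

A *box* $L$ on $V$ gives each vertex a nonempty *list* $L(v)\subseteq[k]$. We identify it with the set $\prod_v L(v)$ of colorings. For a cell $e$, let $L(e)$ be the product of the lists of its vertices, and put

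$$M_L(e)=\bigcap_{\bar a\in L(e)}M(\bar a).$$

The box is *pure* if every $M_L(e)$ is nonempty. Equivalently, some sample is accepted by all its colorings. It is *thick* if each of its non-singleton lists occurs on at least $r$ vertices. A single coloring is a thick pure box.

**Observation 2.** *Adding vertices to a thick pure box $L$, each with a non-singleton list that occurs in $L$, preserves purity. Deleting vertices and shrinking lists preserve purity of any box.*

*Proof.* A cell has at most $r$ vertices. Hence every cell of the enlarged box has the same sequence of lists as some cell of $L$. The second claim is immediate. ∎

A *hybrid* of tuples $\bar a,\bar b$ agrees with $\bar a$ on some set of coordinates and with $\bar b$ on the others. A set of tuples is a Cartesian product exactly when it is closed under hybrids.

**Definition 3.** A *switch* of $M$ consists of a thick pure box $L$, a cell $e$, tuples $\bar a,\bar b\in L(e)$, a hybrid $\bar z$ of them, and a label

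$$\sigma\in \big(M(\bar a)\cap M(\bar b)\big)\setminus M(\bar z).$$

We say that $M'$ *contains the meets of* $M$ if, for every thick pure box $L$, there is an $M'$-coloring $h$ of its vertices with $M'_h(e)=M_L(e)$ for all cells $e$.

Such an $h$ accepts exactly the samples accepted by every coloring in $L$.

**Lemma 4.** *Both properties in Definition 3 are decidable from $M$ and $M'$. If $M'$ contains the meets of $M$, then $h$ can be computed from $L$ in polynomial time.*

*Proof.* A switch survives if we keep only $e$ and $r$ vertices for each non-singleton list. So boxes with at most $r+r2^k$ vertices suffice.

For meets, truncate $L$ by keeping only $rk'$ vertices of each list that occurs more often. The truncated box is thick, pure and of bounded size. Suppose it has a suitable $h$. Among the kept vertices of each truncated list, some color occurs at least $r$ times. Give that color to the removed vertices with this list. Every cell now has the same lists and colors as a cell of the truncated box, so $M'_h=M_L$. ∎

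We can now state the main result. Its two halves are Theorems 7 and 14.

**Theorem 5.** *Let $M'$ extend $M$. If $M$ is switch-free and $M'$ contains the meets of $M$, then ConsCheck$(M,M')$ is polynomial-time solvable. Otherwise it is NP-hard.*

## 3 Intractable Templates: Switches and Missing Meets

One reduction handles both obstacles. It starts from Label Cover.

**Theorem 6** ([3, 18]). *For every $\eta>0$ there is an $N$ for which the following is NP-hard. Given a graph $(X,E)$ without isolated vertices and a nonempty relation $\rho_{xy}\subseteq[N]^2$ for each edge $xy$, distinguish between these cases:*

- *some $\alpha\colon X\to[N]$ satisfies $(\alpha(x),\alpha(y))\in\rho_{xy}$ for all edges;*
- *no $\alpha$ satisfies more than an $\eta$-fraction of the edges.*

**Theorem 7.** *Suppose $M$ has a switch or $M'$ does not contain the meets of $M$. Then it is NP-hard to distinguish inputs with a consistent $M$-coloring from inputs with no consistent $M'$-coloring.*

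*Proof.* Fix a thick pure box $L$ on a set $W$ witnessing the assumption. Let $W_0$ consist of the vertices with singleton lists, and let $W_1=W\setminus W_0$. Put $d=\max\{|L|,(k')^r+1\}$, where $|L|$ is the number of colorings in $L$. We apply Theorem 6 with $\eta<1/d^2$.

*Construction.* Let $T$ be the set of pairs $(w,g)$ with $w\in W_1$ and $g\colon[N]\to L(w)$. For $i\in[N]$, define a coloring $c_i$ of $W_0\cup T$ by $c_i(w,g)=g(i)$, with each vertex of $W_0$ receiving its only color. Set

$$V_x=W_0\cup\big(\{x\}\times T\times[Nk']\big),\qquad V=\bigcup_{x\in X}V_x .$$

For $\alpha\colon X\to[N]$, let $c_\alpha$ color $(x,\tau,q)$ by $c_{\alpha(x)}(\tau)$, and $W_0$ as before. All these colorings lie in the box that keeps the lists on $W_0$ and gives $(x,(w,g),q)$ the list $L(w)$. This box is pure by Observation 2. We can therefore compute, cell by cell, a sample $G_0$ accepted by every $c_\alpha$.

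For each edge $xy$, consider the samples that agree with $G_0$ on all cells not contained in $V_x\cup V_y$. There are only constantly many. Whether $c_\alpha$ accepts such a sample depends only on $(\alpha(x),\alpha(y))$. Add the sample to $\mathcal P$ if it is accepted for all pairs in $\rho_{xy}$, and to $\mathcal N$ if it is rejected for all of them. In particular, $G_0\in\mathcal P$.

*Correctness.* If $\alpha$ satisfies every edge, then $c_\alpha$ is consistent. Conversely, let $h$ be a consistent $M'$-coloring.

For each $x$ and $\tau$, some $N$ of the vertices $(x,\tau,q)$ share a color, which we call $h_x(\tau)$. Put $h_x=h$ on $W_0$. Then $V_x$ contains $N$ copies of $W_0\cup T$ that overlap only in $W_0$. Each copy is colored like $h_x$ by $h$, and like $c_{\alpha(x)}$ by $c_\alpha$. For every cell $e$ of $W_0\cup T$,

$$\bigcap_{i\in[N]}M_{c_i}(e)\subseteq M'_{h_x}(e), \tag{1}$$

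because relabeling one copy of $e$ in $G_0$ by an element of the left side gives a positive sample. Define

$$\Lambda_x=\{i\in[N]: M'_{h_x}(e)\subseteq M_{c_i}(e)\text{ for all cells }e\text{ of }W_0\cup T\}.$$

We prove two claims: $\rho_{xy}$ meets $\Lambda_x\times\Lambda_y$ for every edge, and $|\Lambda_x|<d$ for every $x$. Choosing each $\alpha(x)$ uniformly and independently from $\Lambda_x$ then satisfies at least a $1/d^2$-fraction of the edges in expectation, which excludes the second case of Theorem 6.

For the first claim, choose for each $i\notin\Lambda_x$ a cell $e_i$ and a label $\sigma_i\in M'_{h_x}(e_i)\setminus M_{c_i}(e_i)$. The cell $e_i$ is not contained in $W_0$. Otherwise, relabeling it by $\sigma_i$ in $G_0$ would give a sample that every $c_\alpha$ rejects, hence a negative one, although $h$ accepts it.

Starting from $G_0$, put $\sigma_i$ on the $i$-th copy of $e_i$ in $V_x$ for every $i\notin\Lambda_x$, and do the same for $y$. The modified cells have pairwise different vertex sets, so we obtain a sample, and $h$ accepts it. It is rejected by $c_\alpha$ whenever $(\alpha(x),\alpha(y))\notin\Lambda_x\times\Lambda_y$. Since it cannot be negative, the first claim follows.

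For the second claim, suppose $\Lambda=\Lambda_x$ has at least $d$ elements. Fix $p\colon[N]\to\Lambda$ that is the identity on $\Lambda$, and let $T'=\{(w,g)\in T:g=g\circ p\}$. On $W_0\cup T'$ we have $c_i=c_{p(i)}$. By (1) and the definition of $\Lambda$,

$$M'_{h_x}(e)=\bigcap_{i\in\Lambda}M_{c_i}(e)\qquad\text{for all cells $e$ of }W_0\cup T'. \tag{2}$$

Assume first that $L$ witnesses a missing meet. Choose a surjection $i\mapsto f_i$ from $\Lambda$ onto the colorings in $L$. Identify each $w\in W_1$ with $(w,g_w)\in T'$, where $g_w(i)=f_{p(i)}(w)$. Then $c_i$ restricts to $f_i$ on $W$ for $i\in\Lambda$. So (2) gives $M'_{h_x}=M_L$ on $W$, a contradiction.

Assume next that $L$ carries a switch with $e=(w_1,\dots,w_j)$, where $\bar z$ agrees with $\bar a$ on $I\subseteq[j]$ and with $\bar b$ elsewhere. For $\ell\in\Lambda$, obtain $e^\ell$ from $e$ by replacing each $w_s\in W_1$ with $(w_s,g)\in T'$, where $g(i)=a_s$ if $p(i)=\ell$ and $g(i)=b_s$ otherwise. Every $c_i(e^\ell)$ equals $\bar a$ or $\bar b$, so $\sigma\in M'_{h_x}(e^\ell)$ by (2).

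As $|\Lambda|>(k')^r$, there are $\ell\ne\ell'$ with $h_x(e^\ell)=h_x(e^{\ell'})$. Let $e^*$ be the cell that agrees with $e^\ell$ on $I$ and with $e^{\ell'}$ elsewhere. Then $h_x(e^*)=h_x(e^\ell)$, so $\sigma\in M'_{h_x}(e^*)$. But $c_\ell(e^*)=\bar z$ and $\sigma\notin M(\bar z)$, contradicting (2). ∎

## 4 Consistency Checking for Switch-Free Templates

Throughout this section, $M$ is switch-free. Let $\operatorname{Sol}(\mathcal P,L)$ be the set of colorings in a box $L$ that accept every sample in $\mathcal P$. We call them *solutions*. The following theorem replaces the enumeration of splits used in [12].

**Theorem 8.** *There is a constant $\gamma$ such that, for every nonempty $\mathcal P$ and every box $L$, the set $\operatorname{Sol}(\mathcal P,L)$ has a partition into $O(n^\gamma)$ boxes. Such a partition can be computed in polynomial time.*

We first define a constant number of ways to cut the solution set into boxes, one for each graph on the colors. We then show that they cannot all vary independently on a large scale. This allows a decision tree to combine them into a small partition.

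Fix a nonempty $\mathcal P$. For each cell $e$, put

$$R_e=\{\bar a: G(e)\in M(\bar a)\text{ for all }G\in\mathcal P\}.$$

The solutions are the colorings $c\in L$ with $c(e)\in R_e$ for all $e$.

Let $H$ be a simple graph on $[k]$. For $\bar a,\bar b\in[k]^j$, write $\bar a\sim_H\bar b$ if, in each coordinate, the two entries are equal or adjacent in $H$. Let $L_{H,\bar a}$ be the thick box consisting of $j$ vertices with lists $\{a_1\},\dots,\{a_j\}$ and, for each edge $\{a,b\}$ of $H$, another $r$ vertices with list $\{a,b\}$. Call $\bar a$ *$H$-movable* if this box is pure.

We partition $R_e$ into *$H$-classes*. Its movable tuples are grouped into connected components under $\sim_H$, and each remaining tuple forms its own class.

**Lemma 9.** *Every $H$-class is a Cartesian product.*

*Proof.* Suppose $\bar a$ is movable and $\bar a\sim_H\bar b$. In $L_{H,\bar a}$, replace each list $\{a_s\}$ by $\{a_s,b_s\}$. The resulting box is thick, and it is pure by Observation 2. Hence $\bar b$ is movable. Moreover, if $\bar a,\bar b\in R_e$, then all their hybrids lie in $R_e$: otherwise this box would carry a switch with $\sigma=G(e)$ for some $G\in\mathcal P$. These hybrids are $\sim_H$-related to $\bar a$, so they belong to its class.

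Now let $C$ be a class of movable tuples. Split the coordinates into two groups, and consider a $\sim_H$-walk $(x_0,y_0),\dots,(x_m,y_m)$ in $C$. We show $(x_i,y_\ell)\in C$ by induction on $|i-\ell|$. For $i<\ell$, the tuples $(x_i,y_{\ell-1})$ and $(x_{i+1},y_\ell)$ lie in $C$ by induction. They are $\sim_H$-related, so their hybrid $(x_i,y_\ell)$ lies in $C$. The case $i>\ell$ is symmetric. Thus $C$ is closed under hybrids. ∎

The *$H$-feature* of a cell $e$ maps a solution $c$ to the $H$-class of $c(e)$ in $R_e$. A *pattern* is a sequence of features, each with two distinct specified values. A set of solutions *shatters* a pattern if it realizes all combinations of these values. In particular, every nonempty set shatters the empty pattern.

To pass from classes to individual colors, we use the counting argument of [2] in the following form.

**Lemma 10.** *For all $q,D$ there is an $m$ with the following property. Let $|A|\le q$ and $F\subseteq A^m$. For $i\in[m]$, let $A_i^0,A_i^1\subseteq A$ be disjoint, and suppose $F$ meets $\prod_iA_i^{x_i}$ for every $x\in\{0,1\}^m$. Then there are a set $I$ of $D$ coordinates and letters $\alpha_i\in A_i^0$, $\beta_i\in A_i^1$ such that the projection of $F$ to $I$ contains $\prod_{i\in I}\{\alpha_i,\beta_i\}$.*

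*Proof.* Keep one word for each $x$, so that $|F|=2^m$. There are at most $z=mq^2$ triples $(i,\alpha,\beta)$ with $\alpha\in A_i^0$ and $\beta\in A_i^1$. Any two words are separated by such a triple, meaning that their $i$-th letters are $\alpha$ and $\beta$. A *cube* is a set of triples with distinct coordinates. A family *realizes* it if its projection contains the corresponding product.

We claim that every $F'\subseteq F$ with $|F'|\ge(3z)^\ell$ realizes at least $2^\ell$ cubes. For $\ell=0$, take the empty cube. Otherwise, form at least $|F'|/3$ disjoint pairs of words. At least $(3z)^{\ell-1}$ pairs are separated by the same triple $(i,\alpha,\beta)$. By induction, the subfamilies with $i$-th letter $\alpha$ and $\beta$ each realize at least $2^{\ell-1}$ cubes, none of which uses $i$. If both realize a cube, then $F'$ also realizes its extension by $(i,\alpha,\beta)$. This proves the claim.

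Take $\ell=\lfloor m/\log_2(3z)\rfloor$. For large $m$ we have $2^\ell>(z+1)^D$, so some realized cube has at least $D$ triples. ∎

The next lemma is the central step. From a large shattered pattern we construct a graph $H$ whose own features cannot occur in that pattern.

**Lemma 11.** *There is a constant $m$ such that the solutions shatter no pattern containing $m$ $H$-features for every graph $H$ on $[k]$.*

*Proof.* Suppose they do. Arrange the features into $m$ *bundles*, each containing one feature for every $H$. The *letter* of a solution $c$ at a bundle lists the tuples $c(e)$ for the cells of that bundle, indexed by $H$. The number $q$ of possible letters is a constant. Let $A_i^0$ consist of the letters for which every feature of bundle $i$ takes its first specified value, and define $A_i^1$ using the second values.

Choose $m$ by Lemma 10 with $D=rq^2+1$. By the pigeonhole principle, we obtain $r+1$ bundles, renumbered $0,\dots,r$, with the same pair of letters $\alpha,\beta$. All $2^{r+1}$ combinations of these letters are realized by solutions.

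Let $H$ be the graph whose edges are the pairs of distinct colors that appear at the same position in $\alpha$ and $\beta$. Let $e$ be the cell of the $H$-feature in bundle $0$, and let $\bar a,\bar b$ be its colors under $\alpha,\beta$. Then $\bar a\sim_H\bar b$, and these tuples lie in different $H$-classes of $R_e$. We obtain a contradiction by showing that $\bar a$, and hence also $\bar b$, is $H$-movable.

Consider a vertex in one of the $r+1$ bundles, at a position where $\alpha$ and $\beta$ differ. It occurs in none of the other $r$ bundles, since two solutions differ on it while agreeing on all those bundles.

Now take any cell $f$ of $L_{H,\bar a}$. Map its vertices with singleton lists to the corresponding vertices of $e$. Assign its other vertices, of which there are at most $r$, to distinct bundles among $1,\dots,r$. Map such a vertex with list $\{a,b\}$ to a vertex of its bundle at which $\alpha$ and $\beta$ show these two colors. By the preceding paragraph, the map is injective, so the image $f'$ is a cell of $V$.

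Fixing $\alpha$ on bundle $0$ and varying the other bundles shows that every tuple in $L_{H,\bar a}(f)$ equals $c(f')$ for some solution $c$. For any $G\in\mathcal P$, we therefore have $G(f')\in M_{L_{H,\bar a}}(f)$. Hence $L_{H,\bar a}$ is pure. ∎

**Lemma 12.** *There is a constant $\gamma$ with the following property. Given $\mathcal P\neq\emptyset$, $L$, and any list of boxes with union $F=\operatorname{Sol}(\mathcal P,L)$, one can compute in polynomial time a partition of $F$ into $O(n^\gamma)$ boxes.*

*Proof.* We repeatedly split $F$ by the value of a feature. By Lemma 9, each resulting part has the form $F\cap B$ for a box $B$. The given list lets us test such sets for emptiness. We can therefore test in polynomial time whether a feature is constant on a part, and whether a part shatters some pattern of a given bounded length and composition.

Call a nonempty part *finished* if, for some $H$, all $H$-features are constant on it. If their values are $C_e$, then

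$$F\cap B=\{c\in L\cap B: c(e)\in C_e\text{ for all }e\},$$

because $C_e\subseteq R_e$. By Lemma 9, a finished part is thus a box.

Let $Z=O(n^r)$ be the number of features. For a vector $\mu=(\mu_H)$, a *$\mu$-pattern* has exactly $\mu_H$ $H$-features for each $H$. Write $|\mu|=\sum_H\mu_H$. We prove by induction on $|\mu|$ that a part shattering no $\mu$-pattern can be split into $O(Z^{|\mu|^2})$ finished parts. If $|\mu|=0$, the part is empty.

Otherwise, pick $H$ with $\mu_H>0$, and obtain $\mu'$ by decreasing that entry by one. While some current part shatters a $\mu'$-pattern and has a non-constant $H$-feature, split it by that feature. This builds a tree of depth at most $Z$, with at most $k^r$ children per node.

No two children of a node shatter the same $\mu'$-pattern. If they did, adding the splitting feature and its values on these children would give a shattered $\mu$-pattern. Since shattering passes to ancestors, the nodes shattering a fixed $\mu'$-pattern lie on one path from the root. There are $O(Z^{|\mu|-1})$ such patterns, and every inner node shatters one. The tree therefore has $O(Z^{|\mu|})$ nodes.

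Each leaf is finished or shatters no $\mu'$-pattern. Applying induction to the latter leaves proves the claim, since $|\mu|+(|\mu|-1)^2\le|\mu|^2$. Finally, Lemma 11 allows us to start with $\mu=(m,\dots,m)$. ∎

It remains to supply the list that Lemma 12 needs. We do so by adding one vertex at a time.

*Proof of Theorem 8.* We describe a recursive procedure $\mathrm{Solve}(W,U,K)$, where $U\subseteq W\subseteq V$ and $K$ is a box on $W$. Its precondition is that $K(e)\subseteq R_e$ for every cell $e$ of $W$ that misses some vertex of $U$. It partitions the solutions in $K$, for the samples restricted to $W$, into $O(n^\gamma)$ boxes. The initial call is $\mathrm{Solve}(V,\emptyset,L)$, whose precondition is vacuous.

If $|U|>r$, then every cell misses a vertex of $U$, and we return $K$. Otherwise, start with $W'=U$ and list the constantly many solutions on $W'$ that respect $K$. Then add the vertices $v\in W\setminus U$ in turn. For each box $B$ in the current partition, call

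$$\mathrm{Solve}\big(W'\cup\{v\},\;U\cup\{v\},\;B\times K(v)\big).$$

The precondition holds for cells missing $v$ because $B$ consists of solutions. For cells missing a vertex of $U$, it is inherited from $K$. The returned boxes together cover exactly the solutions on $W'\cup\{v\}$ that respect $K$. Compress them by Lemma 12, and add $v$ to $W'$.

Each call makes $O(n^{\gamma+1})$ recursive calls, and the recursion has depth at most $r+1$. The running time is therefore polynomial. ∎

As for Split Graph [12], inputs without positive samples need a separate argument. Enumeration is not available, since one negative sample may exclude exponentially many colorings. We instead use a negative sample that is almost accepted.

**Lemma 13.** *In polynomial time, one can compute a list of pure boxes whose colorings accept all positive samples, such that some listed box contains a consistent $M$-coloring whenever one exists.*

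*Proof.* If $\mathcal P\ne\emptyset$, apply Theorem 8 to $[k]^V$. The boxes are pure because their colorings accept a common sample.

Suppose $\mathcal P=\emptyset$. Let $\mathcal B_0=\{[k]^V\}$, and construct $\mathcal B_1,\dots,\mathcal B_{r+1}$ as follows. Consider each choice of $L\in\mathcal B_j$, a vertex $v$ with $|L(v)|\ge2$, a color $a\in L(v)$, and $G\in\mathcal N$. By Theorem 8, partition into boxes the colorings of $V\setminus\{v\}$ that respect $L$ and accept $G-v$. Extend each box by the list $\{a\}$ at $v$, and add it to $\mathcal B_{j+1}$.

Output all boxes in $\mathcal B_{r+1}$, together with one arbitrary coloring from each box in $\mathcal B_0,\dots,\mathcal B_r$. This takes polynomial time.

Single colorings are pure. A box $L\in\mathcal B_{r+1}$ arises from choices $v_1,\dots,v_{r+1}$ and $G_1,\dots,G_{r+1}$. These vertices are distinct, since a chosen vertex receives a singleton list. Every cell $e$ thus misses some $v_j$, and then $G_j(e)\in M_L(e)$. So $L$ is pure.

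Finally, suppose $L\in\mathcal B_j$, $j\le r$, contains a consistent coloring, but the coloring output for $L$ is inconsistent. Move from the former to the latter inside $L$, recoloring one vertex at a time. We meet a consistent $c$ and an inconsistent $c'$ that differ at just one vertex $v$. The coloring $c'$ accepts some $G\in\mathcal N$, so the restriction of $c$ accepts $G-v$. Hence $c$ lies in a box of $\mathcal B_{j+1}$. The lemma follows by induction on $j$. ∎

**Theorem 14.** *If $M$ is switch-free and $M'$ contains its meets, then ConsCheck$(M,M')$ is polynomial-time solvable.*

*Proof.* Compute the list from Lemma 13. In each box, branch over the colors of all vertices whose non-singleton list occurs fewer than $r$ times. This splits the box into at most $k^{r2^k}$ thick pure boxes. For each resulting $L$, use Lemma 4 to compute $h$ with $M'_h=M_L$. Output $h$ if it is consistent.

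Each such $h$ accepts all positive samples, because all colorings in $L$ do. If $L$ contains a consistent coloring, then $h$ also rejects all negative samples. So if no $h$ is consistent, we may report that no consistent $M$-coloring exists. ∎

## 5 The Trichotomy and Selected Partition Problems

Define $M^\wedge$ to have the nonempty subsets of $[k]$ as colors. Its entry at $(A_1,\dots,A_j)$ is $\bigcap_{\bar a\in A_1\times\dots\times A_j}M(\bar a)$ if this set is nonempty, and $\Sigma_j$ otherwise. Identifying colors with singletons, $M^\wedge$ extends $M$. It contains the meets of $M$, as witnessed by $h(v)=L(v)$. Theorem 5 and Fact 1 now give the classification.

**Corollary 15.** *Every template $M$ falls into exactly one of the following cases, and it is decidable which.*

1. *$M$ is switch-free and contains its own meets. Then ConsCheck$(M)$ is polynomial-time solvable.*
2. *$M$ is switch-free and does not contain its own meets. Then ConsCheck$(M)$ is NP-hard, but ConsCheck$(M,M^\wedge)$, which uses $2^k-1$ colors, is polynomial-time solvable.*
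3. *$M$ has a switch. Then ConsCheck$(M,M')$ is NP-hard for every extension $M'$.*

*Unless $\mathsf{NP}=\mathsf{RP}$, the corresponding learning problems are efficiently PAC-learnable exactly in the polynomial cases.*

In the second case, the number $t^-=|\mathcal N|$ of negative samples, a parameter studied in [12], offers another route to tractability.

**Corollary 16.** *If $M$ is switch-free, then an instance $\mathcal I$ of ConsCheck$(M)$ can be solved in time $2^{t^-}|\mathcal I|^{O(1)}$.*

*Proof.* By inclusion–exclusion, the number of consistent colorings in a box $L$ is

$$\sum_{\mathcal J\subseteq\mathcal N}(-1)^{|\mathcal J|}\,|\operatorname{Sol}(\mathcal P\cup\mathcal J,L)|.$$

Each cardinality equals $|L|$ if $\mathcal P\cup\mathcal J=\emptyset$, and otherwise can be read off the partition from Theorem 8. If the count is positive, fix the colors one at a time while keeping it positive. ∎

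For graphs, both conditions can be read directly from the matrix. Following [13], call a submatrix *pure* if it does not contain both a $0$ and a $1$. Call a family $\mathcal L$ of nonempty sets of colors *purifying* if the submatrix on $A\times B$ is pure for all $A,B\in\mathcal L$, including $A=B$.

**Proposition 17.** *Let $M'$ extend $M$, both being symmetric matrices over $\{0,1,*\}$.*

1. *$M$ has a switch if and only if there are colors $a,a',b,b'$ with $M_{ab}=M_{a'b'}=*$ and $M_{ab'}\ne*$ such that $\{\{a,a'\},\{b,b'\}\}$ is purifying.*
2. *$M'$ contains the meets of $M$ if and only if every purifying family $\mathcal L$ admits a map $\varphi\colon\mathcal L\to[k']$ with $M'_{\varphi(A)\varphi(B)}=M^\wedge_{AB}$ for all $A,B\in\mathcal L$.*

*Proof.* The lists of a thick pure box form a purifying family. Conversely, using each member of a purifying family on at least two vertices gives a thick pure box.

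For the first claim, name the tuples of a switch $(a,b)$ and $(a',b')$, with hybrid $(a,b')$. Then $a\ne a'$ and $b\ne b'$, and the two pairs form a purifying family. The entry $M_{ab'}$ allows only $1-\sigma$. By purity, $M_{ab}$ and $M_{a'b'}$ allow this label as well as $\sigma$, so both are $*$. Conversely, such colors give a switch, with $\sigma$ the label excluded by $M_{ab'}$.

For the second claim, a map $\varphi$ gives $h(v)=\varphi(L(v))$. Conversely, use each $A\in\mathcal L$ on $k'+1$ vertices, and let $\varphi(A)$ be a color that $h$ uses twice on them. ∎

We conclude by verifying Table 1.

*Tractable problems.* A polar partition consists of pairwise complete independent sets and pairwise anticomplete cliques, with no condition between the two groups. Split partitions are a special case. Any two colors span an impure principal submatrix, so purifying families contain only singletons and case 1 applies. A matrix without $*$ has no switch, and its pure submatrices are constant, so $\varphi(A)$ may be any element of $A$. The matrix $\left(\begin{smallmatrix}0&0\\0&*\end{smallmatrix}\right)$ for a set of isolated vertices has only one $*$, hence no switch, and $\varphi(A)=\min A$ works. Here all $2^n$ colorings accept the edgeless graph.

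*Tyshkevich composition.* Name the colors of $M_{\rm comp}$ as $K,S,R$, in this order. The only non-singleton sets spanning a pure principal submatrix are $\{K,R\}$ and $\{S,R\}$. Each spans just one $*$, and the submatrix between them is impure. So there is no switch. For the purifying family $\{\{K\},\{R\},\{S,R\}\}$, the diagonal entries force $\varphi$ to take the values $K,R,S$, respectively. However, $M^\wedge_{\{K\},\{S,R\}}=1$ while $M_{KS}=*$. Thus case 2 applies, and adding the two colors $\{K,R\}$ and $\{S,R\}$ of $M^\wedge$ supplies all meets.

*Problems with a switch.* For $M_{\rm col}$ and the independent set matrix $\left(\begin{smallmatrix}0&*\\ *&*\end{smallmatrix}\right)$, take $a=b'=1$ and $a'=b=2$. For $\left(\begin{smallmatrix}*&0\\0&*\end{smallmatrix}\right)$, take $a=b=1$ and $a'=b'=2$.

## 6 Concluding Remarks

The difference between 2-Coloring and Split Graph comes down to a switch. Without one, the solutions split into polynomially many boxes, and the only remaining question is whether the hypothesis class can express the meet of each box.

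Two questions remain open. First, our proof gives a very large exponent $\gamma$, and it would be interesting to determine the best dependence on the template. Second, our reduction relabels cells independently of each other. This is no longer possible for partitions defined by arbitrary finite sets of forbidden colored induced subgraphs, where overlapping vertex sets share edges. We do not know whether consistency checking has a dichotomy in that larger class.

## References

1. M. Alekhnovich, M. Braverman, V. Feldman, A. Klivans, T. Pitassi. The complexity of properly learning simple concept classes. *J. Comput. Syst. Sci.* 74, 2008.
2. N. Alon, S. Ben-David, N. Cesa-Bianchi, D. Haussler. Scale-sensitive dimensions, uniform convergence, and learnability. *J. ACM* 44, 1997.
3. S. Arora, C. Lund, R. Motwani, M. Sudan, M. Szegedy. Proof verification and the hardness of approximation problems. *J. ACM* 45, 1998.
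4. A. Barsukov, S. Guzmán-Pro. On the complexity of sandwich problems for $M$-partitions. arXiv:2602.09576, 2026.
5. A. Barsukov, M. M. Kanté. Generalisations of matrix partitions: complexity and obstructions. arXiv:2107.13809, 2021.
6. L. Barto, J. Bulín, A. Krokhin, J. Opršal. Algebraic approach to promise constraint satisfaction. *J. ACM* 68, 2021.
7. M. Bellare, O. Goldreich, M. Sudan. Free bits, PCPs, and nonapproximability: towards tight results. *SIAM J. Comput.* 27, 1998.
8. A. Blumer, A. Ehrenfeucht, D. Haussler, M. Warmuth. Occam's razor. *Inf. Process. Lett.* 24, 1987.
9. C. Brand, R. Ganian, K. Simonov. A parameterized theory of PAC learning. *AAAI*, 2023.
10. T. Feder, P. Hell. Full constraint satisfaction problems. *SIAM J. Comput.* 36, 2006.
11. T. Feder, P. Hell, S. Klein, R. Motwani. List partitions. *SIAM J. Discrete Math.* 16, 2003.
12. R. Ganian, L. Khazaliya, K. Simonov. Consistency-checking problems: a gateway to parameterized sample complexity. *IPEC*, 2023. arXiv:2308.11416.
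13. A. Göbel, L. A. Goldberg, C. McQuillan, D. Richerby, T. Yamakami. Counting list matrix partitions of graphs. *SIAM J. Comput.* 44, 2015.
14. D. Helmbold, R. Sloan, M. Warmuth. Learning nested differences of intersection-closed concept classes. *Mach. Learn.* 5, 1990.
15. S. Khot, R. Saket. Hardness of minimizing and learning DNF expressions. *FOCS*, 2008.
16. A. Pajor. *Sous-espaces $\ell_1^n$ des espaces de Banach.* Hermann, 1985.
17. L. Pitt, L. Valiant. Computational limitations on learning from examples. *J. ACM* 35, 1988.
18. R. Raz. A parallel repetition theorem. *SIAM J. Comput.* 27, 1998.
19. R. Tyshkevich. Decomposition of graphical sequences and unigraphs. *Discrete Math.* 220, 2000.
20. L. Valiant. A theory of the learnable. *Commun. ACM* 27, 1984.
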